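\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{Segmented Beamforming Without Signal Cancellation:\\ The Price of Causality Is Log-Cubed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive beamformers minimize output power because the error in the recovered target cannot be observed. When the target is predictable, a beamformer can have nearly optimal output power and still estimate the target poorly. This paper determines, up to absolute constants, the minimax regret in the target error itself. The benchmark is a genie that knows the target and selects the best distortionless beamformer with $K$ temporal segments and $d$ adaptive weights. Target and interference are individual sequences of length $T$. The target is assumed only to be incoherent with the blocked interference, in the sense that no fixed beamformer can cancel more than $\kappa$ of its energy on any interval. For batch processing the minimax regret is $\Theta(K\kappa)$, and penalized output-power segmentation attains it. For causal processing at a fixed dynamic range it is $\Theta(Kd\kappa\log^3(T/Kd))$. Logarithmic regret is therefore impossible, and the growing-window Capon beamformer can suffer regret of order $\sqrt{T}$. The causal rate is attained by an explicit dynamic program that applies a logarithmic taper to its own past outputs. The same method has polylogarithmic regret for Gaussian targets with any bounded spectrum, with no mixing assumption.
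\end{abstract}

\section{Introduction}

An adaptive beamformer is built to recover a waveform that it never observes. Capon's method \cite{capon} minimizes the output power instead, while holding the gain toward the target at one. If the weights are fixed and the target is uncorrelated with the interference, the two criteria differ by a constant. Adaptation breaks this equivalence, because the weights come to depend on the target and can reduce the output power by cancelling it \cite{widrow}. The faster a beamformer adapts, the more freedom it has to do so.

Mittal, Corey, Cuji, Buck, and Singer \cite{mittal} proposed to control the adaptation by segmenting the record with dynamic programming. Their Batch Segmented Beamformer (BSB) minimizes output power plus a penalty per segment, and they state a logarithmic regret bound in output power for an online version. In simulation they compare the BSB with a genie-aided fit that is given the target, and find output power to be a good proxy for estimation error. This raises the question studied here: how close can a blind, causal beamformer come to that genie when the target is a predictable waveform, such as speech or a tone?

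Existing theory covers other cases. Logarithmic regret per segment is classical when the loss is observed \cite{willems,kozat,hazan}. Regret against an unobserved clean signal is known when the corrupting sequence is independent over time \cite{moon,garber,gafni}. In beamforming the target plays the part of that sequence, so such arguments call for a white target. Delayed updates accommodate dependence that decays at a known mixing rate \cite{abeles}. The $H^\infty$ theory allows arbitrary sequences, but its bounds scale with their total energy and hence with $T$ \cite{hassibi}. Recent minimax limits for adaptive beamforming concern a fixed training model \cite{cheng}.

This work replaces whiteness by a deterministic coherence bound $\kappa$ and answers the question up to absolute constants. Let $n=T/(Kd)$ be the number of snapshots per benchmark parameter, and let $\rho$ be the ratio of peak blocked power to diagonal loading. Theorem 1 shows that the minimax regrets in target error are
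\begin{equation}\label{eq:rates}
\mathcal R_{\rm batch}\asymp K\kappa,
\qquad
\mathcal R_{\rm causal}\asymp Kd\kappa\,(\log n)^2\log(n\rho).
\end{equation}
The genie's loss enters these regrets with coefficient exactly one. This matters because sensor noise makes that loss linear in $T$.

The first rate confirms the proxy principle of \cite{mittal} for batch processing. The second contains the familiar learning cost $d\log(n\rho)$ per segment, multiplied by a factor $(\log n)^2$ that no causal estimator can avoid. The core contribution is the Tapered Segmented Beamformer (TSB), which attains this rate, together with the matching lower bound. The TSB weights its past outputs roughly by the reciprocal of the logarithm of their age. An exact identity shows that every movement of its weights, at every time scale, then yields a gain in output power. These gains pay for whatever part of the target the movements cancel.

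Several ingredients have antecedents. The coherence bound is a multiresolution condition as in \cite{davies}, related to deterministic descriptions of white noise \cite{paganini}. Mixing over partitions follows \cite{willems,kozat,ptw}. The taper was suggested by passivity inequalities for monotone nonlinearities and fractional derivatives \cite{zames,alikhanov}, and the dyadic telescoping is that of Rademacher and Menshov \cite{kashin}. The lower bound exploits the critical Besov roughness of random walks \cite{roynette}. The output-power bound of \cite{mittal} is not used.

\section{Signal Model}

The array receives real snapshots $\bx_t=\boldsymbol\nu s_t+\boldsymbol\xi_t\in\mathbb R^{d+1}$ for $t=1,\dots,T$. Here $\boldsymbol\nu$ is the known steering vector, $s_t$ is the target, and $\boldsymbol\xi_t$ is interference plus noise. Let $\bw_q=\boldsymbol\nu/\|\boldsymbol\nu\|^2$, and let the columns of $\mathbf B$ be an orthonormal basis of $\boldsymbol\nu^\perp$. The generalized sidelobe canceler \cite{gsc} forms
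\begin{equation}
y_t=\bw_q^\top\bx_t=s_t+f_t,\qquad \bu_t=\mathbf B^\top\bx_t\in\mathbb R^d,
\end{equation}
where $f_t=\bw_q^\top\boldsymbol\xi_t$ is the interference that leaks into the quiescent output. Every triple $(s,f,\bu)$ arises from some scene. The distortionless weight $\bw_q-\mathbf B\bw$ produces the output $z_t=y_t-\bw^\top\bu_t$. For any output $z$, write $\hat f=y-z$, so that the target error is $z-s=f-\hat f$.

For an interval $I$, let $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ denote the inner product and norm of sequences restricted to $I$. Fix a loading $\delta>0$ and define
\begin{equation}
\bN_I=\sum_{t\in I}s_t\bu_t,\qquad \bG_I=\sum_{t\in I}\bu_t\bu_t^\top,\qquad \bA_I=\delta\bI+\tfrac12\bG_I .
\end{equation}
The scene has \emph{coherence at most $\kappa$}, where $\kappa>0$, if
\begin{equation}\label{eq:coh}
(\bv^\top\bN_I)^2\le\kappa\,\bv^\top\bG_I\bv\quad\text{for every interval $I$ and every }\bv\in\mathbb R^d .
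\end{equation}
Equivalently, regressing the target on $\bu$ over any interval removes at most $\kappa$ of its energy. Suppose that a sequence $h$ consists on $I$ of at most $k$ consecutive pieces, each of the form $\bv^\top\bu_t$. Applying \eqref{eq:coh} to each piece and then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pieces}
|\langle s,h\rangle_I|\le\sqrt{\kappa k}\,\|h\|_I .
\end{equation}

A second constant sharpens the dependence on $d$ for random targets. Let $\mu$ satisfy
\begin{equation}\label{eq:mu}
\bN_I^\top\bA_S^{-1}\bN_I\le\mu\tr(\bA_S^{-1}\bG_I)\quad\text{for every interval $S$ and every suffix $I$ of $S$}.
\end{equation}
Condition \eqref{eq:coh} says that $\bN_I\bN_I^\top\preceq\kappa\bG_I$, so $\mu=\kappa$ is always admissible.

A segmented beamformer $\theta$ consists of a partition $P$ of $[1,T]$ into intervals and a weight $\bw_S$ for each $S\in P$. Its leakage estimate is $g_t(\theta)=\bw_S^\top\bu_t$ for $t\in S$. Its loaded target error, and the regret of an output $z$, are
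\begin{equation}
\mathcal L(\theta)=\|f-g(\theta)\|^2+\delta\sum_{S\in P}\|\bw_S\|^2,
\qquad
\Reg_K=\|z-s\|^2-\min_{\theta:\,|P|\le K}\mathcal L(\theta).
\end{equation}
The minimizer is the genie-aided segmented least-squares fit.

\section{Capon Beamformer}

Small regret in output power does not control $\Reg_K$, even with one segment and one adaptive weight. Take $\bu_t=1$, $\delta=1$, and $T$ even. Let $y_t=1$ for $t\le T/2$, let $y_t=-1$ afterwards, and let $s_t=\sqrt{\kappa/T}$. Condition \eqref{eq:coh} holds.

The growing-window Capon beamformer uses $\hat f_t=t^{-1}\sum_{r<t}y_r$. The recursive least-squares (RLS) identity gives
\[
\sum_t\frac{t}{t+1}z_t^2=\min_w\Big\{w^2+\sum_t(y_t-w)^2\Big\}=T=\|y\|^2 .
\]
Since $|z_t|\le2$, the output-power regret $\|z\|^2-\|y\|^2$ lies between $0$ and $4\ln(T+1)$. However, $\hat f_t\ge0$ throughout, and $\hat f_t\ge1/2$ for $2\le t\le T/2+1$. Comparison with $w=0$ yields
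\begin{equation}
\Reg_1\ge\|z-s\|^2-\|y-s\|^2=\|z\|^2-\|y\|^2+2\langle s,\hat f\rangle\ge\tfrac12\sqrt{\kappa T}.
\end{equation}
The weight makes an excursion that earns nothing in output power, and the target correlates with the excursion. The taper introduced next ensures that every excursion earns enough to cover this correlation.

\section{Segmented Beamforming}

\subsection{Batch Segmented Beamformer}

In the present coordinates, the unloaded BSB of \cite{mittal} with penalty $C$ selects a minimizer $\hat\theta$ of $\|y-g(\theta)\|^2+C|P|$ and outputs $z=y-g(\hat\theta)$.

\subsection{Tapered Segmented Beamformer}

Fix an integer $J\ge1$, a number $\lambda\ge0$, and a nonempty family $\mathfrak P$ of partitions of $[1,T]$. Unless stated otherwise, $\mathfrak P$ contains all partitions. Set
\begin{equation}
\beta=16J^2\kappa,\qquad\gamma=4J^2\mu .
\end{equation}
A \emph{block of level $j$}, for $1\le j\le J$, is an integer interval $((i-1)2^{j-1},\,i2^{j-1}]$ with $i\ge1$. For $r\le t$, let $j(r,t)$ be the level of the largest block that contains $r$ and lies in $[1,t]$. At time $t$ the TSB replaces each sample $y_r$ by the \emph{tapered sample}
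\begin{equation}\label{eq:taper}
\tilde y_{r|t}=\hat f_r+\frac{2J}{j(r,t)}\,z_r=y_r+\Big(\frac{2J}{j(r,t)}-1\Big)z_r .
\end{equation}
For a segment $S$, write $S_t=S\cap[1,t]$. Its cost at time $t$ is
\begin{equation}\label{eq:cost}
c_t(S)=\beta\lambda+2\beta\,\mathbf 1\{S_t\ne\emptyset\}+\gamma\ln\det(\bA_{S_t}/\delta)
+\min_{\bw}\Big\{\delta\|\bw\|^2+\tfrac12\sum_{r\in S_t}(\tilde y_{r|t}-\bw^\top\bu_r)^2\Big\}.
\end{equation}
Let $\bw_S^t$ be the minimizer, and let $P(t)$ be the segment of $P$ that contains $t$. The TSB averages over partitions:
\begin{equation}\label{eq:out}
q_t(P)\propto\exp\Big(-\frac1\beta\sum_{S\in P}c_t(S)\Big),\qquad
\bw_t=\sum_{P\in\mathfrak P}q_t(P)\,\bw^t_{P(t)},\qquad
z_t=y_t-\bw_t^\top\bu_t .
\end{equation}

Because $\zeta=\tilde y_{t|t}$ depends on $z_t$, \eqref{eq:out} is a scalar equation for the output. It has exactly one solution. Up to a term independent of $\theta$, the total cost before minimization has the form $E^\circ(\theta)-\zeta g_t(\theta)$. Hence $\bw_t^\top\bu_t=\Psi'(\zeta)$ for the smooth convex function
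\[
\Psi(\zeta)=\beta\ln\sum_{P\in\mathfrak P}\exp\Big(\frac1\beta\max_{(\bw_S)}\big[\zeta g_t(\theta)-E^\circ(\theta)\big]\Big).
\]
The equation reads $z+\Psi'\big(y_t+(2J/j(t,t)-1)z\big)=y_t$, and its left side has slope at least one.

The TSB is thus distortionless and causal. Like the a posteriori form of RLS, it uses the current snapshot and introduces no delay. Some use of the current snapshot is necessary when $f$ is unrestricted, since a weight chosen in advance suffers unbounded regret from a single large sample.

\subsection{Implementation}

Let $c(a,r)$ and $\bw(a,r)$ denote the cost \eqref{eq:cost} and its minimizer for the segment $[a,r]$, computed from the current tapered samples. Boundaries later than $t$ contribute a common factor to \eqref{eq:out}. The average therefore follows from a soft form of Bellman's recursion,
\begin{equation}\label{eq:dp}
Z[r]=\sum_{a=1}^{r}Z[a-1]\,e^{-c(a,r)/\beta},\qquad
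\bw_t=\frac1{Z[t]}\sum_{a=1}^{t}Z[a-1]\,e^{-c(a,t)/\beta}\,\bw(a,t).
\end{equation}
Algorithm \ref{alg:tsb} lists the steps.

\begin{algorithm}[ht!]
\caption{Tapered Segmented Beamformer (TSB)}\label{alg:tsb}
\begin{algorithmic}[1]
\Require $\bx_t$ (snapshots), $\boldsymbol\nu$ (steering), $\kappa,\mu$ (coherence), $\delta$ (loading), $J$, $\lambda$
\Ensure $z_t$ (output)
\State $Z[0]\gets1$
\For{$t=1$ \textbf{to} $T$}
 \State $y_t\gets\bw_q^\top\bx_t$, \ $\bu_t\gets\mathbf B^\top\bx_t$
 \State $I\gets$ largest block ending at $t$, \ $j\gets$ its level
 \For{$r\in I\setminus\{t\}$ in increasing order}
  \State $\tilde y_r\gets y_r+(2J/j-1)z_r$, then recompute $Z[r]$ by \eqref{eq:dp} \Comment{Revise the taper}
 \EndFor
 \State Solve $z_t=y_t-\bw_t^\top\bu_t$, with $\tilde y_t=y_t+(2J/j-1)z_t$ and $\bw_t$ from \eqref{eq:dp}
 \State Store $\tilde y_t$ and $Z[t]$, and output $z_t$
\EndFor
\end{algorithmic}
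\end{algorithm}

Each $Z[r]$ is computed at most $J$ times, each time by one backward RLS sweep. The total is $O(JT^2d^2)$ operations, a factor $J$ more than a recursive implementation of the BSB. There is also one monotone scalar equation per snapshot, for which each trial value costs $O(t)$ scalar operations. The analysis assumes that this equation is solved exactly.

\section{Theoretical Analysis}

\subsection{Problem Setup}

Fix $T,K,d,\kappa,\delta$, and $U$. Consider all scenes that satisfy \eqref{eq:coh} and $\|\bu_t\|\le U$, with no restriction on $f$. An estimator is any rule, possibly randomized, that produces $z$ from the snapshots. It need not be a beamformer. It is \emph{causal} if $z_t$ uses only $\bx_1,\dots,\bx_t$. Let $\mathcal R_{\rm batch}$ be the infimum over all estimators of the worst-case expected value of $\Reg_K$. Let $\mathcal R_{\rm causal}$ be the same infimum over causal estimators.

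\textbf{Theorem 1 (Minimax Target Regret).}
\textit{Let $n=T/(Kd)\ge4$ and $\rho=U^2/\delta$, and suppose that $1\le\rho\le2^{\sqrt n}$. There are absolute constants $c_1,c_2>0$ such that}
\begin{equation}
\tfrac12K\kappa\le\mathcal R_{\rm batch}\le16K\kappa,
\qquad
c_1\le\frac{\mathcal R_{\rm causal}}{Kd\kappa\,(\ln n)^2\ln(n\rho)}\le c_2 .
\end{equation}

The next three subsections prove the causal upper bound, the causal lower bound, and the batch bounds.

\subsection{Regret Bound Derivation}

\textbf{Theorem 2 (Regret of the TSB).}
\textit{For every scene satisfying \eqref{eq:coh} and \eqref{eq:mu}, and every $\theta^*$ whose partition $P^*$ belongs to $\mathfrak P$, the TSB satisfies}
\begin{equation}\label{eq:upper}
\|z-s\|^2-\mathcal L(\theta^*)\le
\beta(\lambda+3)|P^*|+\gamma\sum_{S\in P^*}\ln\det\Big(\bI+\frac{\bG_S}{2\delta}\Big)
+\beta\Big(Te^{-\lambda}+\big\lceil T2^{1-J}\big\rceil\Big).
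\end{equation}

\textbf{Proof.}
Append snapshots with $s_t=f_t=0$ and $\bu_t=\mathbf 0$ up to the time $T'=2^{J-1}\lceil T2^{1-J}\rceil$, and extend the last segment of every partition over them. The hypotheses and all losses are unchanged. All blocks below lie in $[1,T']$. Write $g^*=g(\theta^*)$.

\subsubsection{The Potential Function}
For each time $r$, let $k_r(P)$ equal one if a segment of $P$ starts at $r$, and zero otherwise. With $S=P(r)$, let
\[
\Delta_r(P)=\ln\det\bA_{S_r}-\ln\det\bA_{S_{r-1}}\ge0 .
\]
Define a linear loss and a nonnegative charge,
\begin{equation}
\ell_r(\theta)=-2z_r\big(g_r(\theta)-\hat f_r\big),\qquad
\phi_r(\theta)=\tfrac12\big(g_r(\theta)-\hat f_r\big)^2+\gamma\Delta_r(P)+2\beta k_r(P).
\end{equation}
An interval subscript on $k$, $\Delta$, $\ell$, or $\phi$ denotes the sum over that interval. Define
\begin{equation}
E_0(\theta)=\beta\lambda|P|+\delta\sum_{S\in P}\|\bw_S\|^2,\qquad
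\Lambda_t=\sum_{r\le t}\frac{\ell_r}{j(r,t)},\qquad
E_t=E_0+\phi_{[1,t]}+J\Lambda_t .
\end{equation}
By \eqref{eq:taper},
\[
\tfrac12(\tilde y_{r|t}-g_r)^2=\tfrac12(g_r-\hat f_r)^2+\frac{J\ell_r}{j(r,t)}+\text{(a term independent of $\theta$)} .
\]
Hence $E_t$ is the total cost \eqref{eq:cost} before minimization, up to a term independent of $\theta$. Let $E_t^{\min}(P)$ be its minimum over the weights, and let $F_t=-\beta\ln\sum_{P\in\mathfrak P}e^{-E^{\min}_t(P)/\beta}$. Writing $\|\bv\|_{\bA}^2=\bv^\top\bA\bv$, completing the square gives
\begin{equation}\label{eq:square}
E_t(\theta)=F_t-\beta\ln q_t(P)+\sum_{S\in P}\|\bw_S-\bw_S^t\|^2_{\bA_{S_t}} .
\end{equation}

Let $\M_t$ denote the average in which $P$ has law $q_t$ and the weights are $(\bw_S^t)$. Let $g^t(P)$ be the leakage estimate with these weights, and set $h^t=\sum_Pq_t(P)g^t(P)$. By \eqref{eq:out},
\begin{equation}\label{eq:zero}
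h^t_t=\hat f_t,\qquad\text{and hence}\qquad\M_t[\ell_t]=0 .
\end{equation}
For a block $I=(a,t]$, define the nonnegative quantities
\[
H_I=\sum_Pq_t(P)\ln\frac{q_t(P)}{q_a(P)},\qquad
D_I=\sum_Pq_t(P)\sum_{S\in P}\|\bw_S^t-\bw_S^a\|^2_{\bA_{S_a}},\qquad
\Phi_I=\M_t[\phi_I].
\]
The first two measure how far the beamformer moves during $I$. Applying \eqref{eq:square} at times $t$ and $a$ yields
\begin{equation}\label{eq:three}
\M_t[E_t-E_a]=F_t-F_a-\beta H_I-D_I .
\end{equation}

\subsubsection{The Energy Identity}
Let $j=j(t,t)$. The blocks ending at $t$ are $(t-2^{i-1},t]$ for $1\le i\le j$. The taper is designed so that
\begin{equation}\label{eq:flow}
\sum_{i=1}^{j}\big(\Lambda_t-\Lambda_{t-2^{i-1}}\big)=\ell_t .
\end{equation}
To verify this, compare the coefficients of $\ell_r$.
\begin{itemize}
\item If $r\le t-2^{j-1}$, no block containing $r$ ends in $(t-2^{j-1},t]$. Then $j(r,\cdot)$ is the same in every term, and the coefficient is zero.
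\item If $r\in(t-2^k,t-2^{k-1}]$ with $1\le k<j$, the $j$ copies of $\Lambda_t$ contribute $j\cdot(1/j)=1$. The loss $\ell_r$ appears in $\Lambda_{t-2^{i-1}}$ exactly when $i\le k$, each time with coefficient $1/k$. The net coefficient is zero.
\item If $r=t$, the coefficient is $j\cdot(1/j)=1$.
\end{itemize}
Multiplied by $J$, \eqref{eq:flow} states that $\sum(E_t-E_a-\phi_I)=J\ell_t$, where the sum runs over the blocks $I=(a,t]$ ending at $t$. Apply $\M_t$, use \eqref{eq:zero} and \eqref{eq:three}, and sum over $t$. The differences $F_t-F_a$ telescope on each of the $J$ levels, so
\begin{equation}\label{eq:energy}
F_{T'}-F_0=\mathcal D,\qquad\text{where}\quad
\mathcal D=\frac1J\sum_{\text{blocks }I}\big(\beta H_I+D_I+\Phi_I\big).
\end{equation}

\subsubsection{Cancellation Within One Block}
Let $I$ be a block of level at least two. Let its left half $I^-$ end at $t'$ and its right half $I^+$ end at $t$. This step proves
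\begin{equation}\label{eq:pair}
2\langle s,h^{t'}-h^t\rangle_{I^-}\le\frac1J\big(\beta H_{I^+}+D_{I^+}\big)+\frac1{2J}\big(\Phi_{I^-}+\Phi_I\big).
\end{equation}
Put $\bar q=\min(q_{t'},q_t)$, $\alpha'=q_{t'}-\bar q$, and $\alpha=q_t-\bar q$. The measures $\alpha'$ and $\alpha$ have the same total mass $\omega$. Then $\langle s,h^{t'}-h^t\rangle_{I^-}=X_1+X_2$, where
\[
X_1=\sum_P\bar q(P)\sum_{S\in P}\bN_{S\cap I^-}^\top(\bw_S^{t'}-\bw_S^t),\qquad
X_2=\frac1\omega\sum_{P',P}\alpha'(P')\alpha(P)\,\langle s,g^{t'}(P')-g^t(P)\rangle_{I^-},
\]
and $X_2=0$ if $\omega=0$.

\textbf{1. Movement of the weights.}
Fix $S$, and abbreviate $\bN=\bN_{S\cap I^-}$, $\bA=\bA_{S_{t'}}$, and $\bA'=\bA-\frac12\bG_{S\cap I^-}$. The set $S\cap I^-$ is empty or a suffix of $S_{t'}$. Condition \eqref{eq:mu} and the inequality $1-x\le-\ln x$ give
\[
\bN^\top\bA^{-1}\bN\le2\mu\tr(\bI-\bA^{-1}\bA')\le2\mu\ln\frac{\det\bA}{\det\bA'} .
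\]
These logarithms sum to $\Delta_{I^-}(P)$ over $S\in P$. Now use $2\bN^\top\bv\le J\,\bN^\top\bA^{-1}\bN+\|\bv\|^2_{\bA}/J$. Bound $\bar q$ by $q_{t'}$ in the first term and by $q_t$ in the second. Since $2J\mu=\gamma/(2J)$,
\begin{equation}\label{eq:x1}
2X_1\le\frac{\gamma}{2J}\,\M_{t'}[\Delta_{I^-}]+\frac1JD_{I^+}.
\end{equation}

\textbf{2. Movement of the partition.}
Put $v'(P)=\|g^{t'}(P)-\hat f\|_{I^-}$ and $v(P)=\|g^t(P)-\hat f\|_{I^-}$, and let
\[
V=\sum_P\big(q_{t'}v'^2+q_tv^2\big),\qquad \bar k=\M_{t'}[k_{I^-}]+\M_t[k_{I^-}].
\]
On $I^-$, the sequence $g^{t'}(P')-g^t(P)$ has at most $1+k_{I^-}(P')+k_{I^-}(P)$ pieces. By \eqref{eq:pieces},
\[
X_2\le\frac{\sqrt\kappa}{\omega}\sum_{P',P}\alpha'(P')\alpha(P)
\Big(1+\sqrt{k_{I^-}(P')+k_{I^-}(P)}\Big)\big(v'(P')+v(P)\big).
\]
The measure $\alpha'(P')\alpha(P)/\omega$ has marginals $\alpha'\le q_{t'}$ and $\alpha\le q_t$. By the Cauchy--Schwarz inequality, the part containing the square root is at most $\sqrt{2\kappa\bar kV}$. The other part equals
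\[
\sqrt\kappa\sum_P(\alpha'v'+\alpha v)\le\sqrt{\kappa V}\,\Big(\sum_P\frac{(q_t-q_{t'})^2}{\max(q_t,q_{t'})}\Big)^{1/2}\le\sqrt{2\kappa VH_{I^+}} .
\]
The last step uses Taylor's bound $x\ln(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$. Since $16J\kappa=\beta/J$, it follows that
\begin{equation}\label{eq:x2}
2X_2\le4\sqrt{\kappa V(H_{I^+}+\bar k)}\le\frac{V}{4J}+\frac\beta J\big(H_{I^+}+\bar k\big).
\end{equation}
The definition of $\phi$ and its nonnegativity give
\[
\tfrac12V+2\beta\bar k+\gamma\M_{t'}[\Delta_{I^-}]\le\M_{t'}[\phi_{I^-}]+\M_t[\phi_{I^-}]\le\Phi_{I^-}+\Phi_I .
\]
Adding \eqref{eq:x1} and \eqref{eq:x2} therefore proves \eqref{eq:pair}.

\subsubsection{Total Cancellation}
Let $I$ be a block of level $J$ ending at $t$. By \eqref{eq:pieces}, for every $P$,
\begin{align*}
2\langle s,g^t(P)-g^*\rangle_I
&\le2\sqrt{\kappa\big(1+k_I(P)+k_I(P^*)\big)}\,\big(\|g^t(P)-\hat f\|_I+\|g^*-\hat f\|_I\big)\\
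&\le\frac{\|g^t(P)-\hat f\|_I^2}{4J}+\frac{\|g^*-\hat f\|_I^2}{2}+(4J+2)\kappa\big(1+k_I(P)+k_I(P^*)\big).
\end{align*}
Averaging over $q_t$ and using $(4J+2)\kappa\le\beta/J$ gives
\begin{equation}\label{eq:root}
2\langle s,h^t-g^*\rangle_I\le\frac{\Phi_I}{2J}+\tfrac12\|g^*-\hat f\|_I^2+\beta\big(1+k_I(P^*)\big).
\end{equation}

Let $e(I)$ denote the right endpoint of $I$. Follow the blocks containing a time $r$ from level $1$ to level $J$. The endpoint changes only when the current block is a left half. Since $\hat f_r=h^r_r$, telescoping yields
\[
\langle s,\hat f-g^*\rangle=\sum_{I\text{ of level}\,\ge2}\langle s,h^{e(I^-)}-h^{e(I)}\rangle_{I^-}
+\sum_{I\text{ of level }J}\langle s,h^{e(I)}-g^*\rangle_I .
\]
Insert \eqref{eq:pair} and \eqref{eq:root}. Each block occurs at most once as a right half. Each $\Phi_I$ occurs at most twice: once for $I$ as a parent, and once for $I$ as a left half or a block of level $J$. Consequently,
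\begin{equation}\label{eq:noise}
2\langle s,\hat f-g^*\rangle\le\mathcal D+\tfrac12\|g^*-\hat f\|^2+\beta\big(\lceil T2^{1-J}\rceil+|P^*|\big).
\end{equation}

\subsubsection{Synthesis}
Since $f-\hat f=z-s$, expanding the square gives
\begin{equation}\label{eq:expand}
\|z-s\|^2-\|f-g^*\|^2=-\ell_{[1,T']}(\theta^*)+2\langle s,\hat f-g^*\rangle-\|g^*-\hat f\|^2 .
\end{equation}
At the final time $j(r,T')=J$ for every $r$, so $E_{T'}=E_0+\phi_{[1,T']}+\ell_{[1,T']}$. By \eqref{eq:square} and \eqref{eq:energy}, $E_{T'}(\theta^*)\ge F_0+\mathcal D$. This rearranges to
\begin{equation}\label{eq:lin}
-\ell_{[1,T']}(\theta^*)\le\beta(\lambda+2)|P^*|+\sum_{S\in P^*}\Big(\delta\|\bw^*_S\|^2+\gamma\ln\det(\bA_S/\delta)\Big)+\tfrac12\|g^*-\hat f\|^2-F_0-\mathcal D .
\end{equation}
Moreover, $-F_0\le\beta\ln(1+e^{-\lambda})^{T-1}\le\beta Te^{-\lambda}$. Substitute \eqref{eq:noise} and \eqref{eq:lin} into \eqref{eq:expand}. The terms $\mathcal D$ and $\|g^*-\hat f\|^2$ cancel, leaving \eqref{eq:upper}. \hfill$\square$

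For the causal upper bound of Theorem 1, take $\mu=\kappa$, $J=1+\lfloor\log_2n\rfloor$, and $\lambda=\ln(T/K)$. Then $Te^{-\lambda}=K$, $\lceil T2^{1-J}\rceil\le2Kd$, and $\lambda\le\ln n+d$. The matrices $\bG_S/(2\delta)$ have at most $Kd$ eigenvalues in all, with sum at most $T\rho/2$. Jensen's inequality then gives the required order:
\begin{equation}
\Reg_K\le\kappa J^2K\big[16(\ln n+3d+4)+4d\ln(1+n\rho/2)\big].
\end{equation}
The \emph{default tuning} $J=1+\lceil\log_2T\rceil$, $\lambda=\ln T$ requires neither $K$ nor $U$. For $\rho\ge1$ it gives $\Reg_K=O(Kd\kappa\log^2T\,\log(T\rho))$ for all $K$ simultaneously.

\subsection{Lower Bound for Causal Estimators}

\textbf{Theorem 3 (Price of Causality).}
\textit{Let $m,Q\ge1$ be integers with $KdQ2^m\le T$ and $4^{Q-1}\le2^m\rho$. Then $\mathcal R_{\rm causal}\ge Kd\kappa\,m^2Q/43200$.}

\textbf{Proof.}
The construction draws a random scene in which the genie's weight is the endpoint of a random walk. The target is aligned with the walk at each of $m$ time scales, while remaining incoherent on every interval. Put $\tau=2^m$, $a=\sqrt\kappa/20$, and $b=am/18$.

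\subsubsection{A Scalar Episode}
An episode consists of $Q$ stages of length $\tau$. In stage $k$ the scalar reference is $u_t=2^{k-Q}U$. By hypothesis, $\delta\le\tau u_t^2$ for all $t$. Let $\epsilon_t$ be independent uniform signs. Let $\mathcal F_t$ be generated by the signs up to time $t$ and by the estimator's own randomness. Define
\[
W_t=\sum_{r\le t}\frac{b\,\epsilon_r}{\tau u_r},\qquad \bar g_t=u_tW_t,\qquad g_t=u_tW_{Q\tau}.
\]
Then $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$. For each dyadic subinterval $I$ of a stage with $|I|\ge2$, let $\psi_I=|I|^{-1/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$ be its Haar function. Set
\begin{equation}
s=a\sum_I\operatorname{sign}\big(\langle\psi_I,\bar g\rangle\big)\,\psi_I,\qquad
y_t=\bar g_t+\mathbb E[s_t\mid\mathcal F_t],\qquad f=y-s .
\end{equation}

\subsubsection{Regret of an Episode}
The observation $y_t$ is $\mathcal F_t$-measurable, so $\hat f_t$ is $\mathcal F_t$-measurable for any causal estimator. Also $\mathbb E[f_t\mid\mathcal F_t]=\bar g_t$. Hence $\mathbb E\|f-\hat f\|^2\ge\mathbb E\|f-\bar g\|^2$.

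Next, $f_t-\bar g_t=\mathbb E[s_t\mid\mathcal F_t]-s_t$, and $g_t-\bar g_t$ is orthogonal to every $\mathcal F_t$-measurable variable. Since $g$ is constant on each stage, $\langle s,g\rangle=0$. Therefore
\begin{equation}\label{eq:low}
\mathbb E\big[\|f-\hat f\|^2-\|f-g\|^2\big]
\ge\mathbb E\big[2\langle f-\bar g,g-\bar g\rangle-\|g-\bar g\|^2\big]
=\mathbb E\big[2\langle s,\bar g\rangle-\|g-\bar g\|^2\big].
\end{equation}

Within a stage, $\bar g$ has increments $b\epsilon_t/\tau$. If $|I|=2l$, then $\langle\psi_I,\bar g\rangle$ equals $-b/(\tau\sqrt{2l})$ times the sum of the signs in $I$ with coefficients $0,1,\dots,l-1,l,l-1,\dots,1$. The squares of these coefficients sum to $(2l^3+l)/3$. A weighted sum $X$ of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$, so H\"older's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Thus $\mathbb E|\langle\psi_I,\bar g\rangle|\ge b|I|/(6\tau)$. Summing over $m$ scales and $Q$ stages,
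\[
\mathbb E\langle s,\bar g\rangle\ge abmQ/6 .
\]
Since $\sum_{t<r}u_t^2\le\frac43\tau u_r^2$ and $\delta\le\tau u_r^2$,
\[
\mathbb E\big[\|g-\bar g\|^2+\delta W_{Q\tau}^2\big]=\sum_r\frac{b^2}{\tau^2u_r^2}\Big(\delta+\sum_{t<r}u_t^2\Big)\le3Qb^2 .
\]
By \eqref{eq:low}, the expected loaded regret against the fixed weight $W_{Q\tau}$ is at least
\[
\frac{abmQ}{3}-3Qb^2=\frac{a^2m^2Q}{108}=\frac{\kappa m^2Q}{43200}.
\]

\subsubsection{Concatenation and Coherence}
Concatenate $K$ segments of $d$ independent episodes each, and pad with zeros. In episode $i$ of a segment, let $\bu_t=u_t\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. The genie sets coordinate $i$ of that segment's weight to the final value of the episode's walk. The expected regrets of the $Kd$ episodes add.

It remains to check \eqref{eq:coh} for every choice of signs. Let $I'$ be an interval inside one stage. At each length $2^i$, at most two Haar functions have a nonzero sum over $I'$. Each such sum is at most $\min(2^{i/2},|I'|2^{-i/2})$ in magnitude. Summing the two geometric series gives
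\[
\Big|\sum_{t\in I'}s_t\Big|\le\frac{4a\sqrt{|I'|}}{1-2^{-1/2}}\le14a\sqrt{|I'|}.
\]
On a complete stage, $\bu_t$ is constant and $s$ sums to zero. An arbitrary interval $I$ meets at most two stages only in part. Hence
\[
(\bv^\top\bN_I)^2\le2(14a)^2\,\bv^\top\bG_I\bv\le\kappa\,\bv^\top\bG_I\bv .
\]
Every realization is therefore admissible, and some realization has regret at least the average. \hfill$\square$

For the causal lower bound of Theorem 1, take $m=\lfloor\frac12\log_2n\rfloor$ and $Q=\max\{1,\lfloor\frac12\log_2(2^m\rho)\rfloor\}$. Then $2^m\le\sqrt n$ and $Q\le\sqrt n$, so the hypotheses of Theorem 3 hold. Moreover, $m\ge\frac14\log_2n$ and $Q\ge\frac1{16}\log_2(n\rho)$.

A moderate processing delay does not help. Inserting $D$ zero snapshots after every snapshot extends Theorem 3 to estimators with look-ahead $D$, with $T$ replaced by $T/(D+1)$.

\subsection{Optimality of the Batch Segmented Beamformer}

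\textbf{Theorem 4 (Batch Regret).}
\textit{Under \eqref{eq:coh}, the unloaded BSB with $C=8\kappa$ has $\Reg_K\le16K\kappa$ for every $K$. If $\rho\ge1$ and $K\le T$, then $\mathcal R_{\rm batch}\ge K\kappa/2$.}

\textbf{Proof.}
Let $\hat g=g(\hat\theta)$ have $\hat K$ segments, and let $g$ have at most $K$. Put $\Gamma=\|y-g\|^2-\|y-\hat g\|^2$. Optimality gives $\Gamma\ge C(\hat K-K)$.

Let $h$ be the least-squares fit of $y$ on the common refinement of the two partitions, which has at most $K+\hat K$ segments. Optimality and the Pythagorean theorem give $\|h-\hat g\|^2\le CK$. Hence
\[
\Gamma=\|h-g\|^2-\|h-\hat g\|^2\ge\tfrac12\|\hat g-g\|^2-2CK .
\]
Averaging the two bounds yields $\Gamma\ge\frac14\|\hat g-g\|^2+4\kappa\hat K-12\kappa K$. By \eqref{eq:pieces},
\[
\|f-\hat g\|^2-\|f-g\|^2=2\langle s,\hat g-g\rangle-\Gamma\le\tfrac14\|\hat g-g\|^2+4\kappa(K+\hat K)-\Gamma\le16K\kappa .
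\]

For the lower bound, let $y=0$. For $t\le K$, let $\bu_t=U\mathbf e_1$ and $s_t=\epsilon(-1)^t\sqrt\kappa$, with a single random sign $\epsilon$. Set both to zero afterwards. Condition \eqref{eq:coh} holds. The snapshots do not depend on $\epsilon$, so $\mathbb E\|z-s\|^2\ge K\kappa$. With one segment per nonzero sample, the genie incurs $K\kappa/(1+\rho)\le K\kappa/2$. \hfill$\square$

This completes the proof of Theorem 1.

\subsection{Colored Targets and Reduced Complexity}

In both corollaries, $T\ge2$, $\|\bu_t\|\le U$, and $\rho$ is bounded by a fixed power of $T$.

\textbf{Corollary 1 (Targets of Arbitrary Color).}
\textit{Suppose that $\mathbb E[e^{\langle h,s\rangle}\mid\bu_1,\dots,\bu_T]\le e^{\sigma^2\|h\|^2/2}$ for all $h\in\mathbb R^T$. Let $\eta=\ln(2T^4)$, and run the TSB with the default tuning, $\kappa=\sigma^2(2d+3\eta)$, and $\mu=\sigma^2(2+3\eta)$. With probability at least $1-1/T$, $\Reg_K=O(\sigma^2Kd\log^4T)$ for every $K$ and every leakage sequence $f$.}

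\textbf{Proof.}
For such a vector and a positive semidefinite matrix $\mathbf C$, \cite{hkz} states that, with probability at least $1-e^{-\eta}$,
\[
s^\top\mathbf Cs\le\sigma^2\Big(\tr\mathbf C+2\sqrt{\eta\tr(\mathbf C^2)}+2\eta\|\mathbf C\|\Big)\le\sigma^2\big(2\tr\mathbf C+3\eta\|\mathbf C\|\big).
\]
Each instance of \eqref{eq:coh} bounds such a form, with $\mathbf C$ a projection of rank at most $d$. Each instance of \eqref{eq:mu} bounds such a form, with $\|\mathbf C\|\le\tr\mathbf C=\tr(\bA_S^{-1}\bG_I)$. There are at most $2T^3$ instances. A union bound and Theorem 2 finish the proof. \hfill$\square$

The hypothesis holds for any zero-mean Gaussian target that is independent of the interference and has covariance at most $\sigma^2\bI$. This includes band-limited targets, which are perfectly predictable from their past. The conclusion also holds for any fixed waveform with $|s_t|\le\sigma$ when the $\bu_t$ are independent and symmetric. In that case, transfer the random sign of $\bu_t$ to $s_t$, which leaves $\bN_I$ and $\bG_I$ unchanged.

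\textbf{Corollary 2 (Logarithmic Work per Snapshot).}
\textit{Under \eqref{eq:coh}, a version of the TSB achieves $\Reg_K=O(Kd\kappa\log^4T)$ for every $K$. Per snapshot, it uses $O(d^2\log T)$ amortized operations and solves one monotone scalar equation whose trial values cost $O(\log T)$ operations.}

\textbf{Proof.}
Pad the horizon to $T=2^{J-1}$, use the default tuning with $\mu=\kappa$, and let $\mathfrak P$ be the family of partitions into blocks. Every segment splits into at most $2J$ blocks. Running the TSB with loading $\delta/(2J)$ and applying Theorem 2 to the refined benchmark gives the regret bound.

The average \eqref{eq:out} is computed by the recursion $Z_t(I)=e^{-c_t(I)/\beta}+Z_t(I^-)Z_t(I^+)$, as in \cite{ptw}, where the product is omitted at level one. For a block that has not begun, $Z_t(I)$ depends only on the level. At time $t$, the only values that change belong to blocks inside the largest block ending at $t$, or to its ancestors. This amounts to $O(JT)$ updates in total. Each costs $O(d^2)$, since the matrices $\bA_{I\cap[1,t]}$ do not depend on the taper, and their inverses and determinants can be updated and stored. Only the $J$ blocks containing $t$ depend on the trial value of $z_t$, each through a scalar quadratic. \hfill$\square$

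\section{Conclusion}

This work determines how closely a blind beamformer can approach a segmented genie that knows the target. In batch processing, penalized output-power minimization is optimal up to a constant factor. In causal processing, a logarithmic output-power guarantee can conceal a target regret of order $\sqrt T$, and the best possible target regret is cubic in the logarithm. A soft dynamic program with a logarithmic taper attains that rate, with no statistical model for either the target or the interference.

The results assume an exact steering vector and a known upper bound on the coherence, which takes the place of the segmentation penalty. The lower bound uses scenes in which the leakage depends on the target, as the individual-sequence model permits. For a colored random target that is independent of the interference, Corollary 1 gives polylogarithmic regret, but the sharp power of the logarithm remains open.

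\begin{thebibliography}{99}
\bibitem{capon} J. Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol. 57, no. 8, 1969.
\bibitem{widrow} B. Widrow, K. Duvall, R. Gooch, and W. Newman, ``Signal cancellation phenomena in adaptive antennas: Causes and cures,'' \emph{IEEE Trans. Antennas Propag.}, vol. 30, no. 3, 1982.
\bibitem{mittal} M. Mittal, R. M. Corey, D. Cuji, J. R. Buck, and A. C. Singer, ``Time segmented beamforming via dynamic programming: Theory and implementation,'' arXiv:2605.24825, 2026.
\bibitem{willems} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{kozat} S. S. Kozat and A. C. Singer, ``Universal switching linear least squares prediction,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 1, 2008.
\bibitem{hazan} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.
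\bibitem{moon} T. Moon and T. Weissman, ``Universal FIR MMSE filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 3, 2009.
\bibitem{garber} D. Garber and E. Hazan, ``Universal MMSE filtering with logarithmic adaptive regret,'' arXiv:1111.1136, 2011.
\bibitem{gafni} T. Gafni, G. Iyengar, and A. Zeevi, ``The cost of learning under multiple change points,'' arXiv:2602.11406, 2026.
\bibitem{abeles} B. Ab\'el\`es, E. Clerico, H. Flynn, and G. Neu, ``Linear bandits with non-i.i.d. noise,'' arXiv:2505.20017, 2025.
\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, no. 2, 1996.
\bibitem{cheng} Z. Cheng, S. Chen, and D. Song, ``Fundamental limits of adaptive beamforming under finite training,'' arXiv:2609.06136, 2026.
\bibitem{davies} P. L. Davies and A. Kovac, ``Local extremes, runs, strings and multiresolution,'' \emph{Ann. Statist.}, vol. 29, no. 1, 2001.
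\bibitem{paganini} F. Paganini, ``A set-based approach for white noise modeling,'' \emph{IEEE Trans. Autom. Control}, vol. 41, no. 10, 1996.
\bibitem{ptw} J. Veness, M. White, M. Bowling, and A. Gy\"orgy, ``Partition tree weighting,'' in \emph{Proc. Data Compression Conf.}, 2013.
\bibitem{zames} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, no. 1, 1968.
\bibitem{alikhanov} A. A. Alikhanov, ``A priori estimates for solutions of boundary value problems for fractional-order equations,'' \emph{Differ. Equ.}, vol. 46, no. 5, 2010.
\bibitem{kashin} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{roynette} B. Roynette, ``Mouvement brownien et espaces de Besov,'' \emph{Stochastics Stochastics Rep.}, vol. 43, 1993.
\bibitem{gsc} L. J. Griffiths and C. W. Jim, ``An alternative approach to linearly constrained adaptive beamforming,'' \emph{IEEE Trans. Antennas Propag.}, vol. 30, no. 1, 1982.
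\bibitem{hkz} D. Hsu, S. M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol. 17, 2012.
\end{thebibliography}

\end{document}
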